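# Gaussian Monotone Complementarity Problems with an $\ell_p$ Objective: Exact Recovery Thresholds at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when global minimization of $\|x\|_p^p$, $0<p<1$, returns the sparsest solution of a linear complementarity problem with matrix $A^TWA$, where $A$ is an $m\times n$ Gaussian matrix and $W$ is positive definite. The results also hold for linear systems with matrix $A$. Throughout, the sparsity $s$ satisfies $s\to\infty$ and $s/n\to0$. For fixed $p$, we find the exact constant in front of $s\log(n/s)$ at which recovery begins, both for one prescribed solution and for all $s$-sparse solutions at once. The constants are explicit and, for the worst magnitudes, tend to the Donoho–Tanner constants $2$ and $2e$ as $p\uparrow1$. For a prescribed solution of a complementarity problem, the failure statements assume a deterministic slack vector and a positive fraction of degenerate indices. If instead $m/s\to\omega>1$, $s=n^{o(1)}$ and the nonzero entries have bounded ratios, we show that the largest exponent up to which recovery holds is asymptotic to $(\omega-1)/\log(n/s)$. The main tool is a null space inequality whose constant is attained by a damped greedy algorithm.

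**Keywords:** Linear complementarity problem, non-Lipschitz objective, sparse solution, phase transition, null space property

**MSC2020 Classification:** 60B20, 90C26, 90C33, 94A12

## 1 Introduction

Many models in signal processing, statistics and economics call for a solution with few nonzero entries. For the linear complementarity problem (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, this leads to

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in\mathcal F:=\{x: x\ge0,\ Mx+q\ge0,\ x^T(Mx+q)=0\}.\tag{1.1}$$

A standard continuous substitute, with $0<p<1$, is

$$\min\ \|x\|_p^p\quad\text{s.t.}\quad x\in\mathcal F.\tag{1.2}$$

Chen and Xiang [4] proved that the solutions of (1.2) solve (1.1) once $p$ is below some $\bar p>0$ depending on the data. Guo and Chen [11] used this fact to motivate their theory of complementarity-constrained programs with a non-Lipschitz objective. They tested their method on LCPs with a Gaussian low-rank matrix and a planted sparse solution. Their work leaves open whether (1.2) is a correct model for such problems at a given exponent, such as $p=1/2$, and how large $\bar p$ is.

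We study these questions for

$$M=A^TWA,\qquad q=v-Mz,\qquad z\ge0,\quad v\ge0,\quad z^Tv=0.\tag{1.3}$$

Here $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries and $W$ is any symmetric positive definite matrix. The test matrices of [11] have this form, and so does every $q$ for which the LCP is solvable. We treat at the same time the problem

$$\min\ \|x\|_p^p\quad\text{s.t.}\quad Ax=Az,\tag{1.4}$$

which is the basic nonconvex model of compressed sensing.

For $p=1$, Donoho and Tanner [7] computed the thresholds for (1.4). When $s/n$ is small, their weak threshold, for one $s$-sparse vector, is $m\sim2s\log(n/s)$. Their strong threshold, for all such vectors, is $m\sim2e\,s\log(n/s)$.

For $p<1$, Chartrand and Staneva [3] showed that $C_1s+C_2\,ps\log(n/s)$ rows suffice. Foucart, Pajor, Rauhut and Ullrich [8] showed that order $ps\log(n/s)$ is necessary for uniform recovery. Wang, Xu and Tang [17] found exact thresholds in the limit $m/n\to1$ and bounds for other ratios, and Stojnic [14] obtained further bounds by Gaussian comparison. Zheng et al. [18] studied the proportional regime by message passing and the nonrigorous replica method. The existence of $\bar p$ for linear systems is proved in [13]. We know of no earlier exact counterpart of the constants $2$ and $2e$ for any $p\in(0,1)$.

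To describe our results, put

$$\alpha_p:=\Big(\frac p{2-p}\Big)^{\frac2{2-p}}\Big(\frac{2-2p}{2-p}\Big)^{\frac{2-2p}{2-p}}.\tag{1.5}$$

Let $I(t):=t-1-\log t$. For $\tau\ge0$, let $\theta(\tau)$ be the root of $I(t)=\tau$ in $(0,1]$. Define $\beta_p$ as the unique positive solution of

$$\beta\,\theta(1/\beta)^{p/(2-p)}=\alpha_p.\tag{1.6}$$

Assuming $s\to\infty$ and $s/n\to0$, we prove the following.

- For fixed $p$ and $m$ of order $s\log(n/s)$, a prescribed $s$-sparse solution $z$ has the sharp threshold $m=2\alpha_p\,s_p(z)\log(n/s)$ (Theorem 4.1). Here $s_p(z)\le s$ is given by (4.1), and it equals $s$ when the nonzero entries are equal.
- The sharp threshold for recovering all $s$-sparse solutions, over all vectors $q$, is $m=2\beta_p\,s\log(n/s)$ (Theorem 4.2). For $p=1/2$, both thresholds are below $18\%$ of the Donoho–Tanner values.
- For equal nonzero entries and $m/(2s\log(n/s))\to\alpha\in(0,1)$, the exponent $\bar p$ converges to the root of $\alpha_p=\alpha$ (Corollary 4.1).
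- If $m/s\to\omega>1$ and the nonzero entries have bounded ratios, then $\bar p\ge(\omega-1-o(1))/\log(n/s)$. This is sharp when $s=n^{o(1)}$ (Theorem 5.1).

For a prescribed $z$, the failure statements for (1.2) require condition (D) of Section 1.1. The recovery statements allow any $v$, including one that depends on $M$ as in the experiments of [11]. All thresholds concern global minimizers, and we do not claim that a local method attains them. The case of $s$ proportional to $n$ is not treated.

Section 2 proves a null space inequality, and Section 3 constructs vectors that attain it. Section 4 derives the thresholds. Section 5 treats $m$ proportional to $s$.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean or operator norm. The submatrix of $A$ with columns in $J$ is $A_J$. The vector $x_J$ is obtained from $x$ by zeroing the entries outside $J$, and $e_J$ is the indicator vector of $J$.

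All limits are taken as $n\to\infty$, with

$$s\to\infty,\qquad L:=\log(n/s)\to\infty.$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. Standard facts on nets, Gaussian concentration and VC classes can be found in [16]. In particular, $P(\|A_J\|>1+\sqrt{|J|/m}+t)\le e^{-mt^2/2}$. By a union bound, if $k\to\infty$ and $k\le n$, then w.h.p.

$$\max_{|J|\le k}\|A_J\|\le1+3\sqrt{k\log(en/k)/m}.\tag{1.7}$$

We will use the constant

$$c_p:=\min_{0<\gamma<2}\frac2{p\,\gamma^{1-p}(2-\gamma)}=\alpha_p^{-(1-p/2)}.\tag{1.8}$$

The minimum is attained at $\gamma=(2-2p)/(2-p)$.

A problem *recovers* $z$ if $z$ is its unique global minimizer. It *fails at* $z$ if $z$ is not a global minimizer. We set

$$\bar p:=\sup\{p_1\in[0,1):\ \text{(1.2) recovers $z$ for all } p\in(0,p_1]\}.$$

The following condition holds, for example, when $z$ is deterministic and $s$-sparse and $v=0$.

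**(D)** The vectors $z,v$ are deterministic, and $\mathcal I_{00}:=\{i:z_i=v_i=0\}$ satisfies $\liminf|\mathcal I_{00}|/n>0$.

**Lemma 1.1** *Under (1.3), $\mathcal F=\{x\ge0: Ax=Az,\ v^Tx=0\}$.*

**Proof.** Let $x\in\mathcal F$ and $v'=Mx+q$. Then $(x-z)^TM(x-z)=-x^Tv-z^Tv'\le0$. Hence $Ax=Az$, $v'=v$ and $v^Tx=0$. Conversely, $Ax=Az$ gives $Mx+q=v$. ■

Thus recovery by (1.4) implies recovery by (1.2), and failure of (1.2) implies failure of (1.4). We always prove the stronger statement. By symmetry of the columns, the results for (1.4) also hold for $z$ with arbitrary signs.

In all our theorems, $z$ is almost surely the unique solution of (1.1) for large $n$. In Section 4 this holds because any $2s\le m$ columns are linearly independent. In Section 5, $z$ is deterministic and $s<m$, so almost surely $Az$ lies in the span of no other set of $s$ columns.

## 2 A sharp null space inequality

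In Sections 2–4 we assume that

$$\nu:=\frac m{2L}\quad\text{satisfies}\quad\frac\nu s\to\alpha\in(0,\infty).\tag{2.1}$$

In particular, $s=o(m)$.

As in [2], we cut a null vector into blocks by decreasing magnitude. The images of the blocks must cancel, which forces them to be correlated. The first lemma limits the total amount of correlation. It is a version for several vectors of the union bounds used for restricted isometry constants [1].

For a positive semidefinite matrix $G$ of order $d$, let

$$\Lambda(G):=\operatorname{tr}G-d-\log\det G\in[0,\infty].$$

**Lemma 2.1** *Fix $\tau\ge0$, $\delta>0$ and $K\in\mathbb N$. Put $b=\lceil\delta\nu\rceil$, and let $S$ be a deterministic index set with $|S|\le s$. The following holds w.h.p.*

*Let $0\le k\le K$, and let $J_0,\dots,J_k$ be disjoint sets with $J_0\supseteq S$, $|J_0\setminus S|\le\tau\nu+b$ and $|J_l|=b$ for $l\ge1$. Let $u_l$ be a unit vector supported in $J_l$. Then the Gram matrix $G$ of $Au_0,\dots,Au_k$ satisfies*

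$$\Lambda(G)\le\tau+(k+2)\delta.$$

**Proof.** For fixed $u_0,\dots,u_k$, the matrix $G$ is the average of $m$ independent matrices $XX^T$, with $X$ standard normal in $\mathbb R^{k+1}$. The logarithmic moment generating function $-\frac12\log\det(\mathrm{Id}-2\Theta)$ is finite near $\Theta=0$, and its Legendre transform is $\Lambda/2$. The set $\{\Lambda\ge t\}$ is closed. Cramér's theorem [5, Corollary 6.1.6] therefore gives

$$P(\Lambda(G)\ge t)\le e^{-(t-o(1))m/2}.$$

Since $\sum_{i\le j}\binom ni\le(en/j)^j$, the number of choices of $J_0,\dots,J_k$ is at most $e^{(\tau+(k+1)\delta+o(1))m/2}$. For fixed $\eta>0$, the product of $\eta$-nets of the corresponding unit spheres can be taken of size $e^{O(s)}=e^{o(m)}$. Hence w.h.p. every tuple of net points satisfies $\Lambda(G)\le\tau+(k+\frac32)\delta$.

This sublevel set is a compact subset of the positive definite matrices. By (1.7), replacing each $u_l$ by a nearest net point changes $G$ by $O(\eta)$. The claim follows by taking $\eta$ small. ■

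The second lemma bounds the decrease in a residual that one block can produce.

**Lemma 2.2** *Let $r,g\in\mathbb R^m$ with $r\ne0$, and let $\sigma\ge0$. Put $\xi=-g^Tr/\|r\|$ and $t=\|g\|^2-\xi^2$. Suppose that $t>0$ and $\lambda\ge\xi^2+I(t)$.*

*(i) We have $\|r+\sigma g\|^2\ge e^{-\lambda}\|r\|^2$.*

*(ii) Let $\varepsilon\in(0,1)$ and let $P\subset(0,1)$ be compact. There is $\delta_0=\delta_0(\varepsilon,P)>0$ such that, for $0<\delta\le\delta_0$ and $p\in P$,*

$$(1-\varepsilon)c_p\big(\|r\|^p-\|r+\sigma g\|^p\big)\le\Big(\frac\sigma{\sqrt\delta}\Big)^p\Big[\frac p2\,\delta+\Big(1-\frac p2\Big)\lambda\Big].$$

**Proof.** By homogeneity we take $\|r\|=1$.

(i) The minimum of $\|r+\sigma g\|^2$ over real $\sigma$ is $t/(\xi^2+t)$. Moreover, $\log(\xi^2+t)-\log t\le\xi^2+I(t)\le\lambda$.

(ii) Put $\Delta=1-\|r+\sigma g\|^2=2\sigma\xi-\sigma^2\|g\|^2$. We may assume $\Delta>0$, so that $\sigma,\xi>0$. Choose $\eta>0$ with $e^{-\eta}\theta(\eta)\ge1-\varepsilon$.

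Suppose first that $\lambda\le\eta$. Then $\|g\|^2\ge t\ge\theta(\eta)$, and $1-\Delta\ge e^{-\eta}$ by (i). With $\gamma=\sigma\|g\|^2/\xi\in(0,2)$, the mean value theorem and (1.8) give

$$1-(1-\Delta)^{p/2}\le\frac p2e^\eta\Delta=\frac p2e^\eta\sigma^p\xi^{2-p}\|g\|^{2p-2}\gamma^{1-p}(2-\gamma)\le\frac{e^\eta\,\sigma^p\lambda^{1-p/2}}{\theta(\eta)\,c_p}.$$

The claim now follows from $\delta^{p/2}\lambda^{1-p/2}\le\frac p2\delta+(1-\frac p2)\lambda$.

Suppose next that $\lambda>\eta$. Since $t\le2I(t)+2$, we have $\|g\|^2\le2\lambda+2$. Therefore

$$1-\|r+\sigma g\|^p\le\sigma^p\|g\|^p\le\sigma^p(2+2/\eta)\lambda.$$

It suffices to choose $\delta_0$ so that $c_p\delta_0^{p/2}(2+2/\eta)\le\frac12$ for all $p\in P$. ■

Correlation left unused by early blocks may be used by later ones. The proof below shows that this brings no advantage, because later blocks have smaller coefficients.

**Theorem 2.1** *Assume (2.1). Fix $\tau\ge0$, $\varepsilon\in(0,1)$ and a compact set $P\subset(0,1)$. Let $S$ be deterministic with $|S|\le s$. Then w.h.p.*

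$$\|h_{J^c}\|_p^p\ge(1-\varepsilon)\,c_p\,\nu^{1-p/2}\,\theta(\tau)^{p/2}\,\|h_J\|^p\tag{2.2}$$

*for all $p\in P$, all $h\in\ker A$ and all $J\supseteq S$ with $|J\setminus S|\le\tau\nu$.*

**Proof.** Put $\varepsilon'=\varepsilon/3$ and $c=(1-\varepsilon')c_p$. Choose $\delta\le\min\{1,\delta_0(\varepsilon',P)\}$ so small that $\tau':=\tau+2\delta$ satisfies $\theta(\tau')\ge(1-\varepsilon')\theta(\tau)$. Let $b=\lceil\delta\nu\rceil$.

By (1.7), there is a constant $C\ge1$ such that w.h.p. $\|A_B\|\le C$ whenever $|B|\le b$. Choose $K$ with $c_pCK^{p-1}/\delta\le\varepsilon'$ for all $p\in P$. We work on this event and on the event of Lemma 2.1. We may assume $h_J\ne0$.

*Step 1: blocks.* Order $J^c$ by decreasing $|h_i|$ and cut it into blocks $B_0,B_1,\dots$ of size $b$, the last possibly smaller. Put $J_0=J\cup B_0$ and

$$\sigma_l=\|h_{B_l}\|,\qquad w_l=(\sigma_l/\sqrt\delta)^p\quad(l\ge1),\qquad H=\nu^{p/2-1}\|h_{J^c}\|_p^p.$$

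The sequence $w_l$ is nonincreasing. No entry in $B_l$ is larger in magnitude than an entry in $B_{l-1}$, so $b^{1-p/2}\sigma_l^p\le\|h_{B_{l-1}}\|_p^p$. Since $b\ge\delta\nu$, it follows that

$$\delta\sum_{l\ge1}w_l\le H.\tag{2.3}$$

Let $u_0=h_{J_0}/\|h_{J_0}\|$. For $1\le l\le K$, let $u_l$ be a unit vector supported in $B_l$ with $h_{B_l}=\sigma_lu_l$. Define

$$g_l=Au_l,\qquad r_0=Ah_{J_0},\qquad r_l=r_{l-1}+\sigma_lg_l,\qquad R_l=\|r_l\|.$$

Let $G_l$ be the Gram matrix of $g_0,\dots,g_l$, and put

$$E_l=\tau'+l\delta-\Lambda(G_l),\qquad V_l=c\,R_l^p\,e^{-pE_l/2}.$$

Lemma 2.1 gives $E_l\ge0$ for $0\le l\le K$. In particular, the $g_l$ are linearly independent and $r_l\ne0$.

*Step 2: one block.* Let $d_l$ be the distance from $g_l$ to the span of $g_0,\dots,g_{l-1}$. Then $\det G_l=d_l^2\det G_{l-1}$, so

$$\lambda_l:=\delta+E_{l-1}-E_l=\|g_l\|^2-1-\log d_l^2.$$

That span contains $r_{l-1}$. Hence, for $r=r_{l-1}$ and $g=g_l$, the number $t$ in Lemma 2.2 satisfies $t\ge d_l^2$, and the lemma applies with $\lambda=\lambda_l$. Its two parts give

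$$V_l\ge e^{-p\delta/2}V_{l-1},\tag{2.4}$$

$$c(R_{l-1}^p-R_l^p)\le\delta w_l+(1-\tfrac p2)\,w_l(E_{l-1}-E_l).\tag{2.5}$$

*Step 3: summation.* Let $j$ be the first index in $\{0,\dots,K-1\}$ with $w_{j+1}\le\frac p2V_j$. If there is none, put $j=K$. For $1\le l\le j$, (2.4) gives $V_{l-1}-V_l\le\frac{p\delta}2V_{l-1}\le\delta w_l$. Thus

$$V_0\le V_j+\delta\sum_{l=1}^jw_l.\tag{2.6}$$

Suppose that $j<K$. Since $w_l$ is nonincreasing and $E_l\ge0$, summation by parts yields

$$\sum_{l=j+1}^Kw_l(E_{l-1}-E_l)\le w_{j+1}E_j.$$

The choice of $j$ gives $cR_j^p=V_je^{pE_j/2}\ge V_j+w_{j+1}E_j$. Summing (2.5) over $j<l\le K$, we obtain

$$V_j\le cR_K^p+\delta\sum_{l=j+1}^Kw_l.$$

This also holds when $j=K$. Together with (2.3) and (2.6), it shows that

$$V_0\le H+cR_K^p.\tag{2.7}$$

*Step 4: the two ends.* Let $t=\|g_0\|^2$. From $E_0=\tau'-I(t)\ge0$ we get $t\ge\theta(\tau')$. Hence

$$te^{-E_0}=e^{t-1-\tau'}\ge e^{\theta(\tau')-1-\tau'}=\theta(\tau'),$$

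and so $V_0\ge c\,\theta(\tau')^{p/2}\|h_J\|^p$.

Next, put $\Sigma=\sum_{l\ge1}\sigma_l^p$. Then $\Sigma\le H/\delta$ by (2.3), and $\sigma_K^p\le\Sigma/K$. Since $Ah=0$,

$$R_K\le C\sum_{l>K}\sigma_l\le C\sigma_K^{1-p}\Sigma.$$

Therefore $cR_K^p\le c_pCK^{p-1}H/\delta\le\varepsilon'H$. Now (2.7) gives

$$(1+\varepsilon')H\ge(1-\varepsilon')^2c_p\,\theta(\tau)^{p/2}\|h_J\|^p,$$

which implies (2.2). ■

## 3 Construction of competing solutions

We now show that the constants $c_p$ and $\theta(\tau)$ in (2.2) cannot be improved. The competing solutions will be nonnegative, as the LCP requires.

The first construction is a matching pursuit [12] that uses fresh columns at each step, like the successive encoder for sparse regression codes in [15]. We damp its steps by the minimizer in (1.8).

**Proposition 3.1** *Assume (2.1), and fix $p\in(0,1)$ and $\varepsilon>0$. Let $D$ be a deterministic index set with $\liminf|D|/n>0$, and let $y\in\mathbb R^m$ be independent of $A_D$. Then w.h.p. there is $x\ge0$, supported in $D$, such that*

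$$Ax=y,\qquad\|x\|_p^p\le(1+\varepsilon)\,c_p\,\nu^{1-p/2}\|y\|^p.$$

**Proof.** We condition on $y$ and scale it so that $\|y\|=1$; the case $y=0$ is trivial. Take $m$ disjoint groups of $N=\lfloor|D|/(2m)\rfloor$ columns in $D$. Then $\log N=(1+o(1))L$.

Put $\gamma=(2-2p)/(2-p)$ and $r_0=y$. At step $j=1,\dots,m$, choose the column $a$ in group $j$ that maximizes $a^Tr_{j-1}$. Give it the coefficient $t_j=\gamma\|r_{j-1}\|/\sqrt\nu$, and set $r_j=r_{j-1}-t_ja$.

By rotation invariance, the ratios $\|r_j\|^2/\|r_{j-1}\|^2$ are independent copies of

$$Z=1-\frac{2\gamma\zeta}{\sqrt{\nu m}}+\frac{\gamma^2(\zeta^2+\chi)}{\nu m}.$$

Here $\zeta$ is the maximum of $N$ standard normal variables and $\chi$ is an independent $\chi^2_{m-1}$ variable. We have $E\zeta=(1+o(1))\sqrt{2L}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\zeta\le1$ and $\operatorname{Var}\zeta^2\le4E\zeta^2=O(L)$. Since $m=2L\nu$ and $\nu\to\infty$,

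$$\rho:=EZ=1-\frac{\gamma(2-\gamma)+o(1)}\nu,\qquad\operatorname{Var}Z=O\Big(\frac1{\nu m}\Big).$$

Thus $\|r_j\|^2/\rho^j$ is a martingale with mean one, and its variance at $j=m$ is $O(1/\nu)$. By Doob's inequality, w.h.p. $\|r_j\|^2\le(1+o(1))\rho^j$ for all $j\le m$. Consequently,

$$\sum_{j=1}^mt_j^p\le(1+o(1))\frac{\gamma^p\nu^{-p/2}}{1-\rho^{p/2}}=(1+o(1))\,c_p\,\nu^{1-p/2}.$$

It remains to represent $r_m$ exactly. At least $|D|/2$ columns of $D$ belong to no group. Each halfspace $\{a:a^Tu>m^{-1/2}\}$ with $\|u\|=1$ has probability greater than $0.15$. These halfspaces form a class of VC dimension at most $m+1=o(|D|)$. By the uniform law of large numbers for VC classes, w.h.p. each of them contains one of the remaining columns. The convex hull of those columns then contains the centered ball of radius $m^{-1/2}$.

By Carathéodory's theorem, $r_m=Ax'$ for some $x'\ge0$ supported on at most $m+1$ of these columns, with $\|x'\|_1\le\sqrt m\|r_m\|$. Since $\rho^m\le e^{-c'L}$ for a constant $c'>0$,

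$$\|x'\|_p^p\le(m+1)^{1-p}m^{p/2}\|r_m\|^p=O\big(L\rho^{pm/2}\nu^{1-p/2}\big)=o(\nu^{1-p/2}).$$

Adding $x'$ to the greedy coefficients gives $x$. ■

Minimizing $\|x\|_p^p$ under linear equations is strongly NP-hard [10]. For a right-hand side independent of $A$, the construction above is nevertheless asymptotically optimal.

**Corollary 3.1** *Assume (2.1), fix $p\in(0,1)$, and let $y\ne0$ be deterministic. With or without the constraint $x\ge0$,*

$$\frac{\min\{\|x\|_p^p:Ax=y\}}{\nu^{1-p/2}\|y\|^p}\to c_p\quad\text{in probability}.$$

**Proof.** The upper bound is Proposition 3.1. The law of the ratio does not depend on $y$, so we may replace $y$ by an independent Gaussian column $a_0$, for which $\|a_0\|\to1$ in probability. Apply Theorem 2.1 to $[a_0,A]$ with $S=\{0\}$, $\tau=0$ and $h=(-1,x)$. ■

The next result produces a sparse vector with a short image. The same rate equation describes extreme restricted eigenvalues of fixed order in [6]. Our proof combines a second moment estimate with concentration, a device due to Frieze [9].

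**Proposition 3.2** *Assume (2.1) and fix $\varepsilon>0$. Then w.h.p. some $T\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ with $|T|=s$ satisfies $\|Ae_T\|^2\le(\theta(1/\alpha)+\varepsilon)s$.*

**Proof.** Put $\tau=1/\alpha$ and $\theta=\theta(\tau)$. Take $s$ disjoint groups of $N=\lfloor n/(2s)\rfloor$ indices in the first half. Let $T$ range over the sets with one index in each group. Their number is $N^s=e^{(\tau+o(1))m/2}$.

Put $g_T=Ae_T/\sqrt s$, and let $Y$ count the sets with $\|g_T\|^2\le\theta$. Cramér's theorem gives $P(\|g_T\|^2\le\theta)=e^{-(\tau+o(1))m/2}$. Hence $EY=e^{o(m)}$.

Let $|T\cap T'|=\rho s$. For $t\ge0$, the exponential Markov inequality gives

$$P\big(\|g_T\|^2\le\theta,\ \|g_{T'}\|^2\le\theta\big)\le e^{mt\theta}\big[1+2t+(1-\rho^2)t^2\big]^{-m/2}.$$

Set $a=2-\rho\in[1,2]$, $\mu=1/\theta-1$ and $t=a\mu/2$. Since $a(1+\rho)\ge2$,

$$1+2t+(1-\rho^2)t^2\ge1+a\mu+\tfrac12a(a-1)\mu^2\ge(1+\mu)^a.$$

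The probability is therefore at most $e^{-(2-\rho)\tau m/2}$. There are at most $2^sN^{(2-\rho)s}$ pairs with this overlap. Since $s=o(m)$, we obtain $EY^2\le e^{o(m)}$, and so

$$P(Y>0)\ge(EY)^2/EY^2\ge e^{-o(m)}.$$

The function $f(A)=\min_T\|g_T\|$ is $1$-Lipschitz in the Frobenius norm. Thus $P(|f-Ef|>u)\le2e^{-mu^2/2}$. The last display forces $Ef\le\sqrt\theta+o(1)$, and a second use of concentration proves the claim. ■

## 4 Recovery thresholds

For a nonzero vector $z\ge0$, define

$$s_p(z):=\sup_{0\le d\le z,\ d\ne0}\left(\frac{\|z\|_p^p-\|z-d\|_p^p}{\|d\|^p}\right)^{2/(2-p)}.\tag{4.1}$$

If $\|z\|_0=s$, the numerator is at most $\|d\|_p^p\le s^{1-p/2}\|d\|^p$. Hence $s_p(z)\le s$. Taking $d=z$ shows that equality holds when the nonzero entries are equal.

Clipping each $d_i$ to $[0,z_i]$ does not decrease the numerator or increase $\|d\|$. Therefore

$$\|z\|_p^p-\|z-d\|_p^p\le s_p(z)^{1-p/2}\|d\|^p\quad\text{for all }d\in\mathbb R^n.\tag{4.2}$$

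**Theorem 4.1** *Assume (2.1) and fix $p\in(0,1)$. Let $z\ge0$ be deterministic with $\|z\|_0=s$.*

*(i) If $\alpha>\alpha_p\limsup s_p(z)/s$, then w.h.p. (1.4) recovers $z$, and so does (1.2) for every $v$ in (1.3).*

*(ii) If $\alpha<\alpha_p\liminf s_p(z)/s$, then w.h.p. (1.4) fails at $z$. Under (D), so does (1.2).*

**Proof.** (i) Let $S$ be the support of $z$. By (1.8), there is $\varepsilon>0$ such that $(1-\varepsilon)c_p\nu^{1-p/2}>s_p(z)^{1-p/2}$ for large $n$. For $0\ne h\in\ker A$, (4.2) gives

$$\|z+h\|_p^p-\|z\|_p^p\ge\|h_{S^c}\|_p^p-s_p(z)^{1-p/2}\|h_S\|^p.$$

The right side is positive if $h_S=0$. Otherwise it is positive by Theorem 2.1 with $\tau=0$.

(ii) It suffices to treat (1.2) under (D), since $v=0$ then covers (1.4). For some $\varepsilon>0$ and all large $n$, there is a deterministic $d\ne0$ with $0\le d\le z$ and

$$\|z\|_p^p-\|z-d\|_p^p>(1+2\varepsilon)\,c_p\,\nu^{1-p/2}\|d\|^p.$$

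The vector $y=Ad$ is independent of the columns in $\mathcal I_{00}$, and $\|y\|/\|d\|\to1$ in probability. Let $x$ be given by Proposition 3.1 with $D=\mathcal I_{00}$. By Lemma 1.1, $z-d+x\in\mathcal F$. Its objective value $\|z-d\|_p^p+\|x\|_p^p$ is w.h.p. smaller than $\|z\|_p^p$. ■

In the next theorem, $q$ may be chosen after $M$ has been drawn. The left side of (1.6) increases continuously from $0$ to $\infty$, so $\beta_p$ is well defined.

**Theorem 4.2** *Assume (2.1) and fix $p\in(0,1)$.*

*(i) If $\alpha>\beta_p$, then the following holds w.h.p. For every $q$ such that the LCP has a solution $z$ with $\|z\|_0\le s$, problem (1.2) recovers $z$. Moreover, (1.4) recovers every $z\in\mathbb R^n$ with $\|z\|_0\le s$.*

*(ii) If $\alpha<\beta_p$, then w.h.p. there is $z\in\{0,1\}^n$ with $\|z\|_0=s$ at which both (1.4) and (1.2), with $q=-Mz$, fail.*

**Proof.** By (1.6) and (1.8), the number

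$$Q:=c_p\,\alpha^{1-p/2}\,\theta(1/\alpha)^{p/2}$$

is greater than one in case (i) and less than one in case (ii).

(i) Apply Theorem 2.1 with $S=\emptyset$, with $\tau$ slightly larger than $1/\alpha$, and with $\varepsilon$ small. Then w.h.p., for all $0\ne h\in\ker A$ and all $J$ with $|J|\le s$,

$$\|h_{J^c}\|_p^p>s^{1-p/2}\|h_J\|^p\ge\|h_J\|_p^p.$$

If $z$ is supported in $J$, it follows that

$$\|z+h\|_p^p\ge\|z\|_p^p-\|h_J\|_p^p+\|h_{J^c}\|_p^p>\|z\|_p^p.$$

For the LCP, apply Lemma 1.1 with $v=Mz+q$.

(ii) Let $T$ minimize $\|Ae_T\|$ among the $s$-subsets of the first half of the indices, and put $z=e_T$. Then $Az$ is independent of the other columns. By Propositions 3.1 and 3.2, w.h.p. there is $x\ge0$ with $Ax=Az$ and

$$\|x\|_p^p\le\tfrac12(1+Q)s<s=\|z\|_p^p.$$

By Lemma 1.1 with $v=0$, this $x$ belongs to $\mathcal F$. ■

With $u=p/(2-p)$, formula (1.5) reads $\alpha_p=u^{1+u}(1-u)^{1-u}$. Its logarithmic derivative in $u$ is $\log u+1/u-\log(1-u)>0$. Thus $\alpha_p$ increases from $0$ to $1$, and $\alpha_p\sim p/2$ as $p\downarrow0$. Since $\theta(1/e)=1/e$, we also have $\beta_p\to e$ as $p\uparrow1$.

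Table 1: Rounded values of the constants in (1.5) and (1.6)

| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | $\uparrow1$ |
|---|---|---|---|---|---|---|
| $\alpha_p$ | 0.043 | 0.111 | 0.176 | 0.270 | 0.509 | $1$ |
| $\beta_p$ | 0.084 | 0.260 | 0.483 | 0.83 | 1.58 | $e$ |

**Corollary 4.1** *Assume (2.1) with $\alpha<1$, and let $p^*$ solve $\alpha_{p^*}=\alpha$. Let $z\ge0$ be deterministic with $\|z\|_0=s$. For each fixed $p_1\in(0,p^*)$, w.h.p. $\bar p\ge p_1$. If the nonzero entries of $z$ are equal and (D) holds, then $\bar p\to p^*$ in probability.*

**Proof.** The upper bound on $\bar p$ follows from Theorem 4.1(ii). For the lower bound, let $S$ be the support of $z$. It suffices to prove that w.h.p.

$$\|h_{S^c}\|_p^p>s^{1-p/2}\|h_S\|^p\quad\text{for all }p\in(0,p_1]\text{ and }0\ne h\in\ker A.\tag{4.3}$$

Choose $p_0\in(0,p_1)$ with $\frac12c_{p_0}\theta(2)>2/\alpha$. For $p\in[p_0,p_1]$, (4.3) follows from Theorem 2.1 with $\tau=0$, because $\alpha_p\le\alpha_{p_1}<\alpha$.

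Let $p<p_0$. Form $J$ by adding to $S$ the $\lceil\nu\rceil$ indices outside $S$ with the largest $|h_i|$. Then $|h_i|\le\|h_J\|/\sqrt\nu$ for $i\notin J$. Theorem 2.1 at the exponent $p_0$, with $\tau=2$, gives

$$\|h_{J^c}\|_p^p\ge\big(\|h_J\|/\sqrt\nu\big)^{p-p_0}\|h_{J^c}\|_{p_0}^{p_0}\ge\tfrac12c_{p_0}\theta(2)\,\nu^{1-p/2}\|h_J\|^p.$$

Since $(s/\nu)^{1-p/2}\le2/\alpha$ for large $n$, (4.3) follows. ■

## 5 Rank proportional to the sparsity

In the experiments of [11], the rank of $M$ is twice the sparsity. To cover this ratio, we replace (2.1) by

$$m/s\to\omega\in(1,\infty).\tag{5.1}$$

The relevant exponents are now of order $1/L$. The lower bound comes from counting lattice points at every scale.

**Lemma 5.1** *Assume (5.1). Fix $c>0$, $\varepsilon\in(0,1)$ and $\rho_0\in(0,1]$, and let $y\in\mathbb R^n$ be deterministic. Then w.h.p.*

$$\|x\|_p^p\ge(1-\varepsilon)\frac m{1+c}$$

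*for all $p\in(0,c/L]$ and all $x$ with $Ax=Ay$, $\|x\|_0\le2m$ and $\|x-y\|\ge\rho_0\sqrt m$.*

**Proof.** We write $C$ for constants independent of $n$, $p$ and $x$. For $k\in\mathbb Z^n$, put

$$\pi(k)=\prod_{k_i\ne0}e^{-L}|k_i|^{-1-\varepsilon}.$$

Then $\sum_k\pi(k)\le(1+Ce^{-L})^n\le e^{Cs}$. For fixed $u\ne0$, we have $P(\|Au\|\le t\|u\|)\le(2t)^m$. Hence, outside an event of probability at most $(2/L)^me^{Cs}=o(1)$,

$$\|A(e^{-j}k-y)\|\ge L^{-1}\big(e^{-j}\pi(k)\big)^{1/m}\|e^{-j}k-y\|\tag{5.2}$$

for all integers $j\ge1$ and all $k\in\mathbb Z^n$. By (1.7), w.h.p. we also have $\|A_J\|\le C\sqrt L$ whenever $|J|\le2m$.

Given $x$ and $j$, obtain $k$ by rounding the entries of $e^jx$ toward zero. Then $\|e^{-j}k-x\|\le\sqrt{2m}\,e^{-j}$, so the left side of (5.2) is at most $C\sqrt{Lm}\,e^{-j}$. Once $j$ exceeds a constant, $\|e^{-j}k-y\|\ge\rho_0\sqrt m/2$. Taking logarithms in (5.2) gives, for $t=j$,

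$$(m-1)t\le Cm\log L+\sum_{i:\,|x_i|\ge e^{-t}}\big[L+(1+\varepsilon)(t+\log|x_i|)\big].$$

The sum is nonnegative and nondecreasing in $t$. After enlarging $C$, the inequality therefore holds for all real $t\ge0$. Multiplying by $p^2e^{-pt}$ and integrating over $t\ge0$, we obtain

$$m-1\le Cmp\log L+(pL+1+\varepsilon)\|x\|_p^p.$$

The claim follows because $pL\le c$ and $p\log L\to0$ uniformly. ■

**Theorem 5.1** *Assume (5.1). Let $z\ge0$ be deterministic with $s$ nonzero entries, all in a fixed interval $[1,\Gamma]$.*

*(i) For each fixed $c\in(0,\omega-1)$, w.h.p. $\bar p\ge c/L$.*

*(ii) If moreover (D) holds and $\log s=o(\log n)$, then $L\bar p\to\omega-1$ in probability.*

**Proof.** (i) Choose $\varepsilon,\eta>0$ with $(1-\varepsilon)\omega/(1+c)=1+3\eta$, and put $\rho_0=\min\{1,(\eta/(2\omega))^2\}$. We use Lemma 5.1 with $y=z$ and with $y=0$.

Let $p\le c/L$, and let $x$ be a minimizer of (1.4), which exists by coercivity. By strict concavity, the columns on the support of $x$ are linearly independent. Hence both $x$ and $h=x-z$ have at most $2m$ nonzero entries. Suppose that $\rho:=\|h\|/\sqrt m>0$.

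If $\rho\ge\rho_0$, then $\|x\|_p^p\ge(1+2\eta)s>\Gamma^ps\ge\|z\|_p^p$ for large $n$. This contradicts optimality.

If $\rho<\rho_0$, the lemma applied to $h/\rho$ gives $\|h\|_p^p\ge(1+2\eta)s\rho^p$. Let $S$ be the support of $z$. Hölder's inequality gives $\|h_S\|_p^p\le s(m/s)^{p/2}\rho^p\le(1+\eta)s\rho^p$. Hence $\|h_{S^c}\|_p^p\ge\eta s\sqrt\rho$. Since $z_i\ge1$ on $S$, we have $z_i^p-|z_i+h_i|^p\le|h_i|$ there. Therefore

$$\|x\|_p^p-\|z\|_p^p\ge\eta s\sqrt\rho-\|h_S\|_1\ge\eta s\sqrt\rho-2\omega s\rho>0.$$

This again contradicts optimality, so $x=z$.

(ii) Fix $c>\omega-1$ and put $p=c/L$. We show that (1.2) fails at $z$ w.h.p. Choose $\varepsilon>0$ with $1+(1-\varepsilon)c>\omega$, and put $\ell=(1-\varepsilon)L$. Rescale $A$ to have standard normal entries, and let $y=Az$. Then w.h.p. $\|y\|\le2\Gamma m$. Note that $\log m=o(L)$.

Take $m$ disjoint groups of $e^{(1-o(1))L}$ columns in $\mathcal I_{00}$, and put $k_j=m-j+1$. We choose one column from each group in turn. At step $j$, let $U_j$ be the orthogonal complement of the columns already chosen, so that $\dim U_j=k_j$. Let $r_{j-1}$ be the projection of $y$ on $U_j$. Choose the first column in group $j$ whose projection on $U_j$

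- has length $d_j\ge\sqrt{k_j}/2$, and
- makes an angle at most $\arcsin(e^{-\ell/k_j})$ with $r_{j-1}$.

A cap of angular radius $\varphi\le\pi/2$ on the unit sphere of $\mathbb R^k$ has normalized measure at least $\sin^{k-1}\varphi/(2k)$. So each column qualifies with probability at least $e^{-\ell}/(4m)$, and w.h.p. all $m$ steps succeed.

Write $R_j=\|r_j\|$, with $R_m=0$. In the Gram–Schmidt basis of the chosen columns, $y$ has coordinates $y_j=(R_{j-1}^2-R_j^2)^{1/2}$. The angle condition gives

$$R_j\le(k_j/k_{j-1})^\ell R_{j-1},\qquad y_j^2\ge2\ell R_j^2/k_j.\tag{5.3}$$

In the same basis, the chosen columns form an upper triangular matrix with diagonal entries $d_j$. The selection uses only the projections on the spaces $U_j$. Hence the entries $\gamma_{ij}$, $i<j$, are independent standard normal variables, independent of all $d_j$ and $y_j$. The coefficients representing $y$ satisfy

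$$d_ix_i=y_i-\sum_{j>i}\gamma_{ij}x_j.$$

We prove by backward induction that w.h.p. $0\le x_i\le2y_i/d_i$ for all $i$. Suppose that this holds for all $j>i$. By (5.3), $1/k_j\le2/k_{j-1}\le2R_i/(k_iR_{j-1})$ for $j>i$. Also $y_j^2\le2R_{j-1}(R_{j-1}-R_j)$. Thus

$$\sum_{j>i}x_j^2\le16\sum_{j>i}\frac{y_j^2}{k_j}\le\frac{64R_i^2}{k_i}\le\frac{32y_i^2}\ell.$$

The coefficients $x_j$ with $j>i$ do not depend on row $i$ of $(\gamma_{ij})$. So $|\sum_{j>i}\gamma_{ij}x_j|\le y_i$ except with conditional probability at most $2e^{-\ell/64}$. Since $me^{-\ell/64}\to0$, the induction succeeds w.h.p.

By Lemma 1.1, these coefficients define a point $x\in\mathcal F$. They satisfy $x_j\le4R_{j-1}\le8\Gamma m(k_{j-1}/k_0)^\ell$. As $(8\Gamma m)^p\to1$,

$$\|x\|_p^p\le(1+o(1))\sum_{j=1}^m\Big(\frac{k_{j-1}}{k_0}\Big)^{(1-\varepsilon)c}=\frac{(1+o(1))\,m}{1+(1-\varepsilon)c}<s\le\|z\|_p^p.$$

Hence w.h.p. $\bar p\le c/L$. Together with (i), this proves the claim. ■
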